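# Planar Topology Optimisation with Infinitely Wide ReLU Networks: Parameter Norm and Perimeter

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider planar SIMP topology optimisation in which the density is the sigmoid of an infinitely wide ReLU network in the Neural Tangent Kernel (NTK) regime, and we identify the geometric quantity that the network controls. As the amount $G$ of grey material tends to zero, the least squared parameter displacement needed to approximate a shape $S$ is asymptotic to $\mathrm{Per}_\Theta(S)^3/(2G^2|\log G|)$, where $\mathrm{Per}_\Theta$ is an explicit Riemannian perimeter. This holds at every depth for smooth normalised embeddings of the coordinates, and with one hidden layer without normalisation. With suitably scaled weight decay and greyness penalty, global minimisers therefore converge under mesh refinement, along subsequences, to solutions of the perimeter-penalised design problem. The perimeter is exactly Euclidean for the Gaussian and torus embeddings, but not for raw coordinates. If every pixel is saturated instead, the cost becomes the $\ell^1$ perimeter, even for an isotropic kernel. We also give conditions under which the SIMP exponent itself acts as the greyness penalty.

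## 1 Introduction

The Solid Isotropic Material Penalisation (SIMP) method needs a regulariser, since without one its solutions depend on the mesh [1]. Two classical remedies are to filter the density and to control the perimeter of the shape [2, 3, 4].

A more recent approach generates the density with a neural network [5, 6]. Dupuis and Jacot [7] showed that at infinite width the NTK [8] enters the training dynamics as a squared filter does. They proposed embeddings of the coordinates that make this filter approximately invariant, and observed experimentally that its radius affects the complexity of the shape. Later comparisons of architectures, such as [9], are empirical.

The filter analogy describes how fast each frequency is trained. It does not say which shapes are cheap, because the network can express any pixel pattern and its output diverges as the design becomes black and white. One would like to know which shape optimisation problem the network represents, whether that problem is spatially invariant, and how it depends on the architecture. We answer these questions for infinitely wide ReLU networks in the plane.

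The function space of the ReLU NTK is known up to equivalence of norms [10, 11]. In two dimensions it is the Sobolev space $H^{3/2}$. Perimeters have been obtained as limits of double-well phase-field energies [12], including in optimal design [13], for Gaussian priors [14] and for networks trained with such an energy [15]. In that theory a logarithmic scaling occurs for $H^{1/2}$ [16], whereas $H^{3/2}$ gives an ordinary optimal-profile problem [17].

The mechanism here is different. The sigmoid puts the wells at infinity, so the network has to produce a steep *slope* along the boundary. For slopes, $H^{3/2}$ is critical, and this makes the nonlocal kernel norm concentrate on the boundary. Our lower bound uses a variable-coefficient version of an interpolation inequality from micromagnetics [18, 19].

Two related lines of work concern classification. Support vector machines near an interface are studied by scaling arguments in [20], and a time exponent $1/3$ for cross-entropy training appears in [21, 22].

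### 1.1 Our contribution

- We prove a sharp asymptotic law relating parameter norm, greyness and perimeter (Theorem 3.1). It does not depend on the loss or the optimiser.
- We deduce that neural SIMP with weight decay and a greyness penalty converges to perimeter-penalised optimal design (Theorem 3.2).
- We characterise the kernels for which the limit is exactly invariant under translations and rotations. The four-dimensional torus embedding gives one (Corollary 3.1).
- On a grid with all pixels saturated, we show that an isotropic kernel yields the $\ell^1$ perimeter (Theorem 3.3).
- Under explicit conditions on the SIMP exponent or on the load, no greyness penalty is needed to relate compliance to perimeter. We obtain a speed limit for unmodified training in the continuum and, for calibrated loads, a least-perimeter selection principle for weight decay (Theorem 3.4).

All proofs are in the appendix.

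## 2 Presentation of the method

### 2.1 SIMP method

Let $\Omega\subset\mathbb R^2$ be an open rectangle. A density $y:\Omega\to[0,1]$ has modulus $E(y)=E_0+(1-E_0)y^k$, with $0<E_0<1$ and $k>1$. Its compliance is

$$C(y)=\max_{u\in\mathcal U}\Big\{2F(u)-\int_\Omega E(y)\,Ae(u):e(u)\Big\}.$$

Here $e(u)$ is the strain and $A$ is the plane-stress tensor with Poisson ratio $\nu\in(-1,1)$. The closed subspace $\mathcal U\subset H^1(\Omega;\mathbb R^2)$ contains $H^1_0$ and no non-zero rigid motion, and $F\in\mathcal U^*$.

We impose $\int y=V_0$ with $0<V_0<|\Omega|$, and write $C_*$ for the infimum of $C$ under this constraint. A shape $S$ is *optimal* if $|S|=V_0$ and $C(1_S)=C_*$.

On a grid with pixels of size $h$, let $C_h$ be the compliance computed with a convergent conforming finite element method. We use the standard fact that $y_h\to y$ in $L^1$ implies $C(y_h)\to C(y)$ and $C_h(y_h)\to C(y)$; see [4].

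### 2.2 SIMP with a wide network

We take the fully-connected network of [7], with $L-1\ge1$ hidden layers and activation $\sqrt2\max(0,\cdot)$. Its weight and bias scales are $\alpha,\beta\in(0,1)$, with $\alpha^2+\beta^2=1$. The input is an embedding $\varphi(p)$ of the point $p$, into which we absorb the factor $n_0^{-1/2}$. The two embeddings of [7] are:

- the torus embedding $\varphi(p)=2^{-1/2}(\cos\vartheta p_1,\sin\vartheta p_1,\cos\vartheta p_2,\sin\vartheta p_2)$, with $\vartheta=\sqrt2/\ell$ and a period longer than the sides of $\Omega$;
- the Gaussian embedding with $n_0=\infty$, for which $\varphi(p)\cdot\varphi(p')=e^{-|p-p'|^2/2\ell^2}$.

Let $\Theta$ be the limiting NTK and $\mathcal H$ its reproducing kernel Hilbert space on $\bar\Omega$, with norm $\|\cdot\|$. **We work in the infinite-width linearised model throughout.** In this model the pre-density $x=f_\theta-f_{\theta_0}$ ranges over $\mathcal H$, and $\|x\|$ is the least displacement $|\theta-\theta_0|$ that produces $x$. Weight decay means a penalty on $\|x\|^2$.

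The density is $y=\sigma(x+\bar b(x))$, where $\sigma$ is the sigmoid and the constant $\bar b(x)$ enforces the volume constraint. On a grid, $x$ is replaced by its values at the pixel centres, giving a density $y_h$.

We measure greyness by

$$G(x)=\int_\Omega W(x),\qquad W\text{ continuous},\quad 0<W(t)\lesssim e^{-|t|},\quad \int_{\mathbb R}W=1 .$$

The default choice is $W=\sigma'$, for which $G(x+\bar b)=\int y(1-y)$.

## 3 Theoretical Analysis

### 3.1 The perimeter associated with the NTK

**Definition 3.1.** A positive semi-definite kernel $\Theta$ on an open neighbourhood $U$ of $\bar\Omega$ is *conical* if it has the following two properties.

**(K1)** It is smooth off the diagonal, and for $|\omega|=1$,

$$\Theta(p,p+r\omega)=\Theta(p,p)+r\,v(p)\cdot\omega-rN_p(\omega)+r^2R(p,r,\omega),\qquad N_p(z)=\sqrt{z^Tg(p)z}.$$

Here $g$ is positive definite, and $\Theta(p,p)$, $v$, $g$, $R$ are smooth, the last one up to $r=0$.

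**(K2)** Restriction to $\bar\Omega$ maps $H^{3/2}(\mathbb R^2)$ continuously into $\mathcal H$.

For a set $S$ of finite perimeter, with reduced boundary $\partial^*S$, unit tangent $\tau$ and arc length $dq$, we put

$$\mathrm{Per}_\Theta(S)=\int_{\partial^*S\cap\Omega}\mu\,dq,\qquad \mu=\frac{N_q(\tau)}{(\det g(q))^{1/3}}. \tag{1}$$

**Proposition 3.1.** *The limiting ReLU NTK is conical in the following cases.*

*(a) $L\ge2$, and $\varphi$ is the Gaussian embedding or a smooth injective immersion of $U$ into the unit sphere of $\mathbb R^{n_0}$. Then*

$$N_p(z)=c_L\,|d\varphi_p\,z|,\qquad c_L=\frac1\pi\sum_{l=1}^{L-1}\alpha^{2L-l}\,\frac{1-\alpha^{2l}}{1-\alpha^2}.$$

*(b) $L=2$, and $\varphi$ is any smooth injective immersion of $U$ into $\mathbb R^{n_0}$. Then $N_p(z)=\frac{\alpha^2}{\pi}|Z(p)\wedge dZ_p\,z|$, where $Z=(\alpha\varphi,\beta)$.*

From now on $\Theta$ is any conical kernel.

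### 3.2 The perimeter law

For $x\in\mathcal H$ and $b\in\mathbb R$, define

$$\Pi(x,b)=2\,G(x+b)^2\,|\log G(x+b)|\,\|x\|^2 .$$

**Theorem 3.1.**

*(i) Suppose that $G(x_n+b_n)\to0$ and that $\Pi(x_n,b_n)$ is bounded. Then a subsequence of $\sigma(x_n+b_n)$ converges in $L^1$ to $1_S$ for some set $S$ of finite perimeter. Along any such subsequence,*

$$\mathrm{Per}_\Theta(S)^3\le\liminf\Pi(x_n,b_n).$$

*(ii) Let $S$ have finite perimeter and $0<|S|<|\Omega|$. There are $(x_\delta,b_\delta)$ such that $\sigma(x_\delta+b_\delta)$ has volume $|S|$ and converges to $1_S$ in $L^1$ as $\delta\to0$, with*

$$\delta^{-1}G(x_\delta+b_\delta)\to\mathrm{Per}_\Theta(S),\qquad 2\delta^2|\log\delta|\,\|x_\delta\|^2\to\mathrm{Per}_\Theta(S).$$

*In particular, equality is attained in (i).*

Thus, among nearly binary designs, a bound on the parameter displacement acts as a bound on the perimeter.

### 3.3 Convergence to perimeter control

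Fix $\gamma>0$ and consider the loss

$$\mathcal L_{\delta,h}(x)=C_h(y_h)+\frac{2\gamma}3\Big(\frac1\delta\int_\Omega y_h(1-y_h)+\delta^2|\log\delta|\,\|x\|^2\Big).$$

**Theorem 3.2.** *Let $\delta\to0$ with $h\le\delta^2$. Then*

$$\min_{\mathcal H}\mathcal L_{\delta,h}\longrightarrow\min_{|S|=V_0}\big\{C(1_S)+\gamma\,\mathrm{Per}_\Theta(S)\big\}. \tag{2}$$

*Every sequence with bounded loss has a subsequence along which $y_h\to1_S$ in $L^1$, with $C(1_S)+\gamma\mathrm{Per}_\Theta(S)\le\liminf\mathcal L_{\delta,h}$. For a sequence of minimisers, $S$ solves the limit problem.*

The right-hand side of (2) is the perimeter-penalised problem of Ambrosio and Buttazzo [2], posed for elasticity.

### 3.4 Spatial invariance

The weight $\mu$ in (1) is the line element of the metric $\hat g=g/(\det g)^{2/3}$. Since $\det\hat g=(\det g)^{-1/3}$, the metric $\hat g$ determines $g$. This gives the following criterion.

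**Corollary 3.1.** *The weight $\mu$ is independent of position and direction if and only if $g=c^2I$ for a constant $c$. For the torus and Gaussian embeddings, at any depth,*

$$\mathrm{Per}_\Theta=(\ell/c_L)^{1/3}\,\mathrm{Per},$$

*where $\mathrm{Per}$ is the Euclidean perimeter in $\Omega$.*

The NTK of the torus embedding is only approximately rotation invariant [7], yet its limit problem is exactly invariant. Only the cone of $\Theta$ at the diagonal matters in the limit. The half-maximum radius used in [7] does not enter.

For raw coordinates $\varphi(p)=p/\sqrt2$ and one hidden layer, Proposition 3.1(b) gives

$$\mu\ \propto\ \big(2\beta^2+\alpha^2(p\wedge\tau)^2\big)^{1/2}\big(2\beta^2+\alpha^2|p|^2\big)^{-1/3}.$$

At each point, the cheapest boundary is then the one directed towards the origin of the coordinates.

### 3.5 Saturated pixels

In Theorem 3.2 the mesh resolves the grey layer. We now consider the opposite regime.

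Let $\Omega=(0,1)^2$ be divided into pixels of side $h=2^{-m}$ with centres $p_i$. For a union of pixels $S_h$, define

$$\mathcal N_h(S_h)=\inf\big\{\|x\|^2:\ b\in\mathbb R,\ \ x(p_i)+b\ge1\text{ on }S_h,\ \ x(p_i)+b\le-1\text{ off }S_h\big\}.$$

This is the hard-margin value of the NTK Gram matrix. Let $\mathrm{Per}_1(S)=\int_{\partial^*S\cap\Omega}(|n_1|+|n_2|)\,dq$, where $n$ is the unit normal.

**Theorem 3.3.** *Assume $g=c^2I$, and set $\mathcal E_h=\frac c2h^2|\log h|\,\mathcal N_h$. Then $\mathcal E_h$ $\Gamma$-converges in $L^1$ to $\mathrm{Per}_1$, with compactness. That is:*

*(i) If $\mathcal E_h(S_h)$ is bounded, a subsequence of $S_h$ converges to some set $S$. Along any such subsequence, $\mathrm{Per}_1(S)\le\liminf\mathcal E_h(S_h)$.*

*(ii) Every set $S$ of finite perimeter is a limit of sets $S_h$ with $\mathcal E_h(S_h)\to\mathrm{Per}_1(S)$.*

Saturation thus destroys rotation invariance even for a radial kernel. A diagonal boundary costs $\sqrt2$ times as much per unit length as a horizontal one.

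### 3.6 SIMP without a greyness penalty

Call $S$ *smooth* if it is the intersection of $\Omega$ with a bounded smooth open set whose boundary meets $\partial\Omega$ in zero length.

Call a smooth shape of volume $V_0$ *calibrated at level $\lambda>0$* if its displacement $u$ is in $C^1(\bar\Omega)$ and the function $\Psi=(1-E_0)Ae(u):e(u)$ satisfies $\Psi\ge\lambda$ on $S$ and $\Psi\le\lambda$ off $S$.

**Proposition 3.2.** *There is $a>0$ such that*

$$C(y)-C_*\ge a\,G(x+\bar b)\qquad\text{for all }x\in\mathcal H \tag{3}$$

*in each of the following cases.*

*(a) The load is arbitrary subject to $C_*>C(1)$, the exponent satisfies $k>k_0=\max\{\frac2{1-\nu},\frac4{1+\nu}\}$, and $W=\sigma'$.*

*(b) The exponent $k>1$ is arbitrary and some shape is calibrated at level $\lambda$. That shape is then optimal, and one can take $W=(\sigma-\sigma^k)/I_k$ and $a=\lambda I_k$, where $I_k=\int_{\mathbb R}(\sigma-\sigma^k)$.*

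The number $k_0$ is the threshold of Bendsøe and Sigmund [23].

**Theorem 3.4.**

*(i) Assume (3). Let $x(t)$ be the gradient flow of $C(y)$ in $\mathcal H$ with $x(0)=0$. Then*

$$K=\limsup_{t\to\infty}\,(t\log t)^{1/3}\big(C(y(t))-C_*\big)>0 .$$

*If $K<\infty$, then $y(t)$ is precompact in $L^1$, and every limit point as $t\to\infty$ is an optimal shape with $\mathrm{Per}_\Theta\le(2/a^2)^{1/3}K$.*

*(ii) In case (b), let $x_\varepsilon$ minimise $C(y)+\varepsilon\|x\|^2$. As $\varepsilon\to0$ the densities are precompact in $L^1$. Every limit point is an optimal shape $S_\infty$, and $\mathrm{Per}_\Theta(S_\infty)\le\mathrm{Per}_\Theta(S)$ for every shape $S$ calibrated at level $\lambda$.*

**Example.** Pull a plate horizontally between rigid sliding grips. Thus $u_1=0$ and $\int u_2=0$ on the left side, $u_1$ is constant on the right side, and $F(u)$ is that constant.

Every finite union of horizontal bars of volume $V_0$ has the same constant strain, so it is calibrated and optimal. This is a standard example of mesh dependence [1]. By (10) below, every optimal shape has this same displacement, and equilibrium then forces $\partial_1 1_S=0$.

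With the torus or Gaussian embedding, vanishing weight decay therefore selects a single bar along one of the two free sides.

## 4 Conclusion

For infinitely wide ReLU networks in the plane, the parameter norm of a sharp design is governed by a perimeter. The embedding determines its geometry. For normalised embeddings, the depth and the bias scale only change its weight. This links neural topology optimisation to a classical, well-posed design problem.

The results are asymptotic, and the errors in the proofs decay only logarithmically, so the kernel radius may still matter at practical resolutions. We do not prove that gradient descent finds the global minimisers of Theorems 3.2 and 3.4. Finite width, smooth activations and three-dimensional designs are not covered.

## A Computations on the ReLU kernel

### A.1 Proof of Proposition 3.1

Put $\Sigma^1=\Theta^1=Z(p)\cdot Z(p')$, with $Z=(\alpha\varphi,\beta)$. Write $\Sigma^l(p,p')=m_l\cos\theta_l$, where $m_l^2=\Sigma^l(p,p)\Sigma^l(p',p')$. The NTK recursion [7, 8] reads

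$$\Sigma^{l+1}=\beta^2+\alpha^2m_l\,\frac{\sin\theta_l+(\pi-\theta_l)\cos\theta_l}{\pi},\qquad \Theta^{l+1}=\Sigma^{l+1}+\alpha^2\Big(1-\frac{\theta_l}\pi\Big)\Theta^l .$$

The first fraction is analytic in $\theta_l$ and equals $1-\theta_l^2/2+O(\theta_l^3)$.

**(K1) in case (a).** Here $m_l=1$. Let $D=|\varphi(p)-\varphi(p+r\omega)|$. Since $\varphi$ is an injective immersion, $D/r$ is smooth and positive up to $r=0$, where it equals $|d\varphi_p\omega|$.

By induction, $\theta_l$ is a smooth function of $D\ge0$, with $\theta_l=\alpha^lD+O(D^2)$. Hence $\Theta^l$ is smooth in $D$, and $\Theta^l=s_l-c_lD+O(D^2)$, where

$$s_l=\frac{1-\alpha^{2l}}{1-\alpha^2},\qquad c_1=0,\qquad c_{l+1}=\alpha^2c_l+\frac{\alpha^{l+2}s_l}{\pi}.$$

Solving this recursion gives $c_L$.

**(K1) in case (b).** Since $\beta>0$, the map $Z/|Z|$ is an injective immersion into an open hemisphere. So $\theta_1/r$ is smooth up to $r=0$, where it equals $|Z\wedge dZ\,\omega|/|Z|^2$. The kernel $\Theta^2$ is smooth in $(p,p',\theta_1)$, and its $\theta_1$-derivative on the diagonal is $-\alpha^2|Z|^2/\pi$. This gives the stated $N_p$.

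**(K2).** We have $1-\theta_l/\pi=\frac12+\frac1\pi\arcsin(\cos\theta_l)$, and $\arcsin$ has non-negative Taylor coefficients. By the Schur product theorem,

$$\Theta^L-(\alpha^2/2)^{L-2}\alpha^2\beta^2\,(1-\theta_1/\pi)$$

is positive semi-definite. It therefore suffices to prove (K2) for the kernel $1-\theta_1/\pi$.

On the sphere $\mathbb S^{n_0}$, this kernel has eigenvalues of order $j^{-n_0-1}$ in odd degrees $j$ [10]. Its space thus contains the odd functions of $H^{(n_0+1)/2}(\mathbb S^{n_0})$. By the inverse trace theorem in codimension $n_0-2$, an $H^{3/2}$ function on the surface $(Z/|Z|)(\bar\Omega)$ has a bounded extension to $H^{(n_0+1)/2}$. We cut this extension off inside the hemisphere and extend it oddly.

For the Gaussian embedding, expand $\arcsin(\beta^2+\alpha^2e^{-|z|^2/2\ell^2})$. The coefficient of the $j$-th power is $\gtrsim j^{-3/2}$ for odd $j$. That power is the mean of $e^{-i|z|^2/2\ell^2}$ over $i\sim\mathrm{Bin}(j,\alpha^2)$, and $i\ge\alpha^2j/2$ with probability bounded below. Its spectral density at $\xi$ is therefore $\gtrsim1/j$ whenever $j\ge1+|\xi|^2$. Summing over these $j$ gives a spectral density $\gtrsim(1+|\xi|)^{-3}$, which is (K2). ∎

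### A.2 Consequences of (K1)

Let $z=p'-p$. Locally uniformly in $U$, derivatives of $\Theta$ of order $j\ge1$ are $O(|z|^{1-j})$, and

$$\nabla_p\nabla_{p'}\Theta=\nabla^2N_p(z)+O(1),\qquad \nabla_{p'}^2\Theta=-\nabla^2N_p(z)+O(1). \tag{4}$$

Set $M=(\det g)^{1/3}g^{-1}$ and $|w|_M^2=w^TMw$, so that $\mu=|n|_M$. In the variable $g^{1/2}z$, the function $N$ is the Euclidean norm, and $\Delta^2|z|=|z|^{-3}$ in the plane. Hence

$$w^T\nabla^2N(z)\,w=\det g\,\frac{(z\wedge w)^2}{N(z)^3},\qquad (M:\nabla^2)^2N(z)=\frac{(\det g)^{2/3}}{N(z)^3}=:J(p,z). \tag{5}$$

## B Lower bound in the perimeter law

For a vector field $m\in L^2(\Omega;\mathbb R^2)$, let

$$Q(m)=\iint_{\Omega\times\Omega}m(p)^T\,\nabla_p\nabla_{p'}\Theta\;m(p').$$

**Lemma B.1.** *Every $x\in\mathcal H$ lies in $H^1(\Omega)$, and $\int\nabla x\cdot m\le\|x\|\,Q(m)^{1/2}$.*

*Proof.* The kernel is Lipschitz, its second derivatives are integrable, and the diagonal has codimension two. Hence $\Theta\in W^{2,1}$. For $m\in C_c^\infty$, the functional $x\mapsto-\int x\operatorname{div}m$ therefore has squared norm $Q(m)$. Schur's test gives $Q(m)\lesssim\|m\|_{L^2}^2$, and both claims follow by density. ∎

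The next lemma adapts the logarithmic interpolation inequality of [18, 19].

**Lemma B.2.** *Let $\psi\equiv1$ or $\psi\in C_c^\infty(\Omega;[0,1])$. Let $\rho\in H^1(\Omega;[0,1])$ and $0<r<1/2$, and put $T=\int|\nabla\rho|$ and $\Lambda=|\log r|$. Then*

$$Q(\psi M\nabla\rho)\le2\Lambda\int\psi^2|\nabla\rho|_M+O\Big(r\int\psi^2|\nabla\rho|^2+T+T^2+\Lambda\,1_{\psi\equiv1}\Big),$$

*with a constant independent of $\rho$ and $r$.*

*Proof.* By density, we may take $\rho$ smooth. Let $\zeta$ be a smooth function of $|z|/r$ with values in $[0,1]$, equal to $0$ for $|z|\le r$ and to $1$ for $|z|\ge2r$.

By Schur's test, the part of $Q$ weighted by $1-\zeta$ is $O(r\int\psi^2|\nabla\rho|^2)$. In the remaining part we use (4) and replace $M(p')$ by $M(p)$. This changes the kernel by a bounded amount, at a cost of $O(T^2)$. We are left with

$$I=\iint B_{ij}\,\partial_i\rho(p)\,\partial_j\rho(p'),\qquad B=\psi(p)\psi(p')\,\zeta\,M(p)\nabla^2N_p(z)M(p).$$

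Let $D=(\rho(p)-\rho(p'))^2$. Then $\partial_i\rho(p)\partial_j\rho(p')=-\frac12\partial_{p_i}\partial_{p'_j}D$, and we integrate by parts twice.

Boundary terms occur only if $\psi\equiv1$. They are $O(\Lambda)$, because $D\le1$, $|B|\lesssim|z|^{-1}$, $|\nabla B|\lesssim|z|^{-2}$, and $B=0$ for $|z|<r$. By (5), the interior term is

$$\frac12\iint D\,\Big[\psi(p)\psi(p')\,\zeta\,J(p,z)+O\big(|z|^{-2}+r^{-3}1_{|z|\le2r}\big)\Big].$$

Since $0\le\rho\le1$ and $\Omega$ is convex,

$$D\le\int_0^1|z\cdot\nabla\rho(p+sz)|\,ds .$$

The error kernel therefore contributes $O(T)$. Put $q=p+sz$. Replacing $\psi(p)\psi(p')J(p,z)$ by $\psi(q)^2J(q,z)$ makes an error $O(|z|^{-2})$, which again contributes $O(T)$.

Finally, the change of variable $g^{1/2}z$ and the identity $\int_0^{2\pi}|\cos|=4$ give

$$\int_{r\le|z|\le\operatorname{diam}\Omega}J(q,z)\,|z\cdot w|\,dz=4|w|_M\,(\Lambda+O(1)).$$

Taking $w=\nabla\rho(q)$ and integrating in $q$ proves the lemma. ∎

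*Proof of Theorem 3.1(i).* We drop the index $n$. Let $\rho=\int_{-\infty}^{x+b}W$, so that $\nabla\rho=W(x+b)\nabla x$. Write $G=G(x+b)$ and $\Lambda=|\log G|$, and set

$$T_\psi=\int\psi|\nabla\rho|_M,\qquad A_\psi=\int\psi\,W(x+b)\,|\nabla x|_M^2=\int\nabla x\cdot\psi M\nabla\rho .$$

Cauchy–Schwarz gives $T_\psi^2\le GA_\psi$. Since $W$ is bounded, $\int\psi^2|\nabla\rho|^2\lesssim A_\psi$. The two lemmas, with $r=G$, yield

$$A_\psi^2\le\|x\|^2\big(O(GA_\psi)+\Lambda Y\big),\qquad Y=2T_\psi+O\Big(\frac{T+T^2}\Lambda+1_{\psi\equiv1}\Big).$$

Hence $A_\psi\le O(G\|x\|^2)+\|x\|\sqrt{\Lambda Y}$. Multiplying by $G$, we obtain

$$T_\psi^2\le O(\Pi/\Lambda)+\sqrt{\Pi\,Y/2}. \tag{6}$$

Take first $\psi\equiv1$. The right-hand side of (6) is $O(1+T)$ and $T_\psi\asymp T$, so $T$ is bounded. Thus $\rho$ is precompact in $L^1$.

Since $G\to0$, we have $|x+b|\to\infty$ in measure. So every limit of $\rho$ is an indicator $1_S$ of finite perimeter, and $\rho-\sigma(x+b)\to0$ in $L^1$.

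Now take $\psi$ with compact support. Then (6) becomes $T_\psi^2\le\sqrt{\Pi T_\psi}+o(1)$, so $T_\psi^3\le\Pi+o(1)$. Reshetnyak's lower semicontinuity theorem [26] gives

$$\Big(\int_{\partial^*S}\psi\mu\Big)^3\le\liminf\Pi .$$

Letting $\psi\uparrow1$ concludes the proof. ∎

## C Upper bound in the perimeter law

Here $\Lambda=|\log\delta|$. The sign $\pm$ means $+$ in $S$ and $-$ outside $S$.

Let $\Gamma$ be the boundary curve, with inner normal $n$. Let $\psi\in C_c^\infty(U;[0,1])$, and assume that $\Gamma$ is smooth near $\operatorname{supp}\psi$. We use the dipole layer

$$u_\delta(p)=\frac1{2\delta}\int_\Gamma\psi\mu^2\,\big[\Theta(p,q+\delta n)-\Theta(p,q-\delta n)\big]\,dq .$$

It belongs to $\mathcal H$. It is locally bounded uniformly in $\delta$, because $\Theta$ is Lipschitz.

**Lemma C.1.** *On any compact smooth part of $\Gamma\cap U$, there are $t_0>0$ and a smooth function $f$ such that, uniformly for $|t|\le t_0$,*

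$$\partial_tu_\delta(q+tn)=\frac{2\psi(q)}{\mu(q)}\log\frac1{\max(|t|,\delta)}+O(1),\qquad u_\delta(q)=f(q)+O(\delta).$$

*Moreover, $\|u_\delta\|^2\le2\Lambda\int_\Gamma\psi^2\mu+O(1)$.*

*Proof.* Fix $q_0$, with tangent $\tau_0$ and normal $n_0$. The derivative at $q_0+tn_0$ is the mean over $|s|\le\delta$ of

$$\int_\Gamma\psi\mu^2\;n_0^T\,\nabla_p\nabla_{p'}\Theta(q_0+tn_0,\,q+sn)\,n\;dq .$$

Points $q$ away from $q_0$ contribute $O(1)$. Near $q_0$, let $\xi$ be arc length and put $z_0=\xi\tau_0+(s-t)n_0$. The two arguments of $\Theta$ differ by $z_0+O(\xi^2+|s\xi|)$.

We freeze all coefficients at $q_0$, using $|t|\le|z_0|+|s|$. By (4) and (5), the integrand is

$$\psi\mu^2\det g\;\frac{\xi^2}{N(z_0)^3}+O\Big(1+\frac{|s|}{|z_0|}\Big).$$

Since $\det g/N(\tau_0)^3=\mu^{-3}$, the integral equals

$$\Big(\frac{2\psi}\mu+O(|s|)\Big)\log\frac1{|s-t|}+O(1).$$

Averaging over $s$ gives the first formula.

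Next let $\phi(s)=\int_\Gamma\psi\mu^2\,\Theta(q_0,q+sn)\,dq$. The same computation, with the second identity in (4), gives

$$\phi''(s)=-\frac{2\psi}\mu\log\frac1{|s|}+O(1).$$

The singular term is even in $s$, so it cancels in the centred difference. Thus $u_\delta(q_0)=\phi'(0)+O(\delta)$, and we set

$$f(q_0)=\phi'(0)=\int_\Gamma\psi\mu^2\;n\cdot\nabla_{p'}\Theta(q_0,q)\,dq .$$

By (K1), this integrand is smooth in $(q_0,\xi)$ on each of the closed sides $\xi\ge0$ and $\xi\le0$. Hence $f$ is smooth.

Finally, by the reproducing property, the squared norm of $u_\delta$ on $U$ is

$$\frac1{2\delta}\int_\Gamma\psi\mu^2\,\big[u_\delta(q+\delta n)-u_\delta(q-\delta n)\big]\,dq .$$

The first formula evaluates this quantity, and restriction to $\bar\Omega$ does not increase the norm. ∎

*Proof of Theorem 3.1(ii).*

**Step 1: construction for smooth $S$.** Take $\psi=1$ near $\bar\Omega$. Extend $f$ smoothly. Let $d$ be a smooth function equal to the signed distance near $\Gamma$, with $\pm d>0$ off $\Gamma$. Define

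$$x_\delta=\frac{u_\delta-f+Bd}{2\Lambda\delta}.$$

Shrink $t_0<1/e$ so that $\psi(q)=1$ and $d=t$ at all points $q+tn\in\Omega$ with $|t|\le t_0$. Choose the constant $B$ so large that it absorbs the bounded terms in the normal derivative, and that $\pm(u_\delta-f+Bd)\ge1$ outside this tube.

By (K2), $\|f-Bd\|=O(1)$. Hence $2\delta^2\Lambda\|x_\delta\|^2\le\int_\Gamma\psi^2\mu+o(1)$. We claim that

$$x_\delta(q+\delta sn)\to\frac s{\mu(q)}\quad\text{locally uniformly on }(\Gamma\cap\Omega)\times\mathbb R,\qquad \pm x_\delta\ge c_0\sqrt{\frac{\operatorname{dist}(\cdot,\Gamma)}\delta}-1\quad\text{on }\Omega. \tag{7}$$

The limit follows by integrating Lemma C.1. In the tube, the same integration gives

$$\pm x_\delta\ge\frac{|s|}{\mu}\cdot\frac{\Lambda-\log_+|s|}{\Lambda}-o(1)\ge\frac{|s|}{\mu\,(1+\log_+|s|)}-o(1),$$

because $\Lambda-\log_+|s|\ge1$. Outside the tube, $\pm x_\delta\ge1/(2\Lambda\delta)$. This proves (7) for small $\delta$, with $c_0$ independent of $\psi$.

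Now let $\psi$ decrease to $1_{\bar\Omega}$ slowly enough as $\delta\to0$. Then (7) is preserved, and

$$\limsup\,2\delta^2\Lambda\|x_\delta\|^2\le\mathrm{Per}_\Theta(S).$$

**Step 2: volume and greyness.** By (7) and dominated convergence in the coordinates $(q,s)$, for each fixed $b$,

$$\frac1\delta\int_\Omega\big(\sigma(x_\delta+b)-1_S\big)\to\mathrm{Per}_\Theta(S)\int_{\mathbb R}\big(\sigma(t+b)-1_{t>0}\big)\,dt=b\,\mathrm{Per}_\Theta(S).$$

By monotonicity in $b$, the bias $b_\delta$ giving volume $|S|$ tends to $0$. So $x_\delta+b_\delta$ also satisfies (7), with $-2$ in place of $-1$.

Dominated convergence now gives $\sigma(x_\delta+b_\delta)\to1_S$ and $G(x_\delta+b_\delta)/\delta\to\mathrm{Per}_\Theta(S)$. Part (i) then turns the upper bound on the norm into a limit.

**Step 3: general $S$.** Add a small disc to $S$ at a point of density $0$, and remove one at a point of density $1$, with radii chosen to preserve the area. Lemma 1 of [12] applies to the resulting set. It follows that $S$ is an $L^1$ limit of smooth sets of the same area whose perimeters converge to that of $S$.

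By Reshetnyak's continuity theorem [26], $\mathrm{Per}_\Theta$ converges too. A diagonal argument finishes the proof. ∎

## D Proof of Theorem 3.2

Define

$$\mathcal F_\delta(x,b)=\tfrac23\big(\delta^{-1}G(x+b)+\delta^2|\log\delta|\,\|x\|^2\big).$$

Suppose that $\mathcal F_\delta$ is bounded along a sequence. Put $u=G/\delta$ and $w=\delta^2|\log\delta|\,\|x\|^2$. Since $u^2|\log u|$ is bounded, $\Pi=2u^2w+o(1)$. The arithmetic–geometric mean inequality gives

$$\mathcal F_\delta=\tfrac13(u+u+2w)\ge(2u^2w)^{1/3}.$$

By Theorem 3.1(i), along a subsequence,

$$\sigma(x+b)\to1_S,\qquad\mathrm{Per}_\Theta(S)\le\liminf\mathcal F_\delta. \tag{8}$$

By Theorem 3.1(ii), equality is attained for each $S$ of volume $V_0$, with the exact volume.

It remains to pass to the grid. Let $x_h$ be the piecewise constant sampling of $x$. Since $\Theta$ is Lipschitz, $|x(p)-x(p')|\lesssim\|x\|\,|p-p'|^{1/2}$. If $w$ is bounded and $h\le\delta^2$, it follows that

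$$\|x-x_h\|_\infty\lesssim|\log\delta|^{-1/2}\to0 .$$

By monotonicity, the two biases enforcing the volume differ by at most $\|x-x_h\|_\infty$. Moreover $\sigma'(t+s)\le e^{|s|}\sigma'(t)$. So the two greyness terms have ratio $1+o(1)$, and the two densities differ by $o(1)$ uniformly.

Thus (8) and its sharpness hold on the grid. Adding the compliance, which converges along $L^1$-convergent sequences, gives the lower bound and the matching upper bound for $\mathcal L_{\delta,h}$. Minimisers of $\mathcal L_{\delta,h}$ exist by weak compactness of balls in $\mathcal H$. The convergence of minima and minimisers follows. ∎

## E Proof of Theorem 3.3

Here $\Lambda=|\log h|$, $M=c^{-2/3}I$ and $\mu=c^{-1/3}$.

### E.1 Lower bound

Let $e$ run over the pixel edges separating a centre $p_e^+\in S_h$ from a centre $p_e^-\notin S_h$. Let $P$ be their total length, and put $n_e=(p_e^+-p_e^-)/h$.

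Let $\rho$ interpolate $1_{S_h}$ bilinearly between the centres, and extend it constantly in the normal direction up to $\partial\Omega$. Then $\nabla\rho=\sum_ew_en_e$, where $0\le w_e\le1/h$, $\int w_e=h$, and $w_e$ is supported within $2h$ of $e$. Also $\|\rho-1_{S_h}\|_{L^1}\lesssim hP$.

For $\psi$ as in Lemma B.2, set

$$\psi_e=\frac1h\int\psi w_e,\qquad P_\psi=h\sum_e\psi_e\ \ge\int\psi\,\big(|\partial_1\rho|+|\partial_2\rho|\big),$$

and define the functionals

$$R_e(x)=\psi_e\big(x(p_e^+)-x(p_e^-)\big)-\int\psi w_e\,n_e\cdot\nabla x .$$

Lemma B.1 and the Lipschitz bound on $\Theta$ give $\|R_e\|^2\lesssim h$. Each $R_e$ vanishes on affine functions. If $e$ and $e'$ are at distance $D\ge10h$, the bound on the fourth derivatives of $\Theta$ therefore gives $|\langle R_e,R_{e'}\rangle|\lesssim h^4D^{-3}$. Summing over the lattice gives $\sum_{e'}|\langle R_e,R_{e'}\rangle|\lesssim h$, so $\|\sum_eR_e\|^2\lesssim P$.

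Any $x$ admissible for $\mathcal N_h(S_h)$ thus satisfies

$$\frac{2P_\psi}h\le\sum_e\psi_e\big(x(p_e^+)-x(p_e^-)\big)\le\|x\|\Big(Q(\psi\nabla\rho)^{1/2}+O(\sqrt P)\Big).$$

We have $h\int|\nabla\rho|^2\lesssim P$. Lemma B.2 with $r=h$ gives

$$Q(\psi\nabla\rho)\le2c\Lambda P_\psi+O\big(P+P^2+\Lambda1_{\psi\equiv1}\big).$$

Suppose that $\mathcal E_h(S_h)$ is bounded. The choice $\psi\equiv1$ gives $P^2\lesssim1+P+P^2/\Lambda$. So $P$ is bounded, which proves compactness.

For $\psi$ with compact support we get $P_\psi^2\le\mathcal E_h(S_h)P_\psi+o(1)$, hence $P_\psi\le\mathcal E_h(S_h)+o(1)$. Lower semicontinuity and $\psi\uparrow1$ prove (i).

### E.2 Upper bound

Any set of finite perimeter can be approximated, in $L^1$ and in $\mathrm{Per}_1$, by polygons, and polygons by their pixelisations. So we may fix a finite union $S$ of dyadic squares and take $S_h=S$.

Let $\Gamma=\partial S\cap\Omega$, which we may assume non-empty. Call its corners, crossings and endpoints *vertices*. Near each vertex, taken as origin, choose a $1$-homogeneous function $v$ with $\pm v\asymp\operatorname{dist}(\cdot,\Gamma)$. Up to symmetries and sign, one of

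$$p_1,\qquad p_1+p_2-|p|,\qquad p_1p_2/|p|$$

will do. Gluing these to a smoothed signed distance gives a function $d\in W^{2,4/3}\subset H^{3/2}$ with $\pm d\asymp\operatorname{dist}(\cdot,\Gamma)$ on $\Omega$.

**Step 1: the sides.** Fix a small $\varrho>0$. Let $\psi$ vanish near the vertices and equal $1$ at the points of $\Gamma$ at distance at least $\varrho$ from them. Apply Lemma C.1 with $\delta=h$.

Near the vertices, $u_h$ is a fixed smooth function plus $O(h)$. So $f$ extends to a smooth function on $\bar\Omega$, with $u_h=f+O(h)$ on all of $\Gamma$. For $B$ large, the function $z_h=u_h-f+Bd$ satisfies $\pm z_h\ge\operatorname{dist}(\cdot,\Gamma)-O(h)$ on $\Omega$. If $\psi(q)=1$ and $|t|\le t_0$, it also satisfies

$$\pm z_h(q+tn)\ge2c^{1/3}|t|\log\frac1{\max(|t|,h)}-O(h).$$

Pixel centres are at distance at least $h/2$ from $\Gamma$. Take $t_0\ll\varrho$. Then $\pm z_h\ge c^{1/3}h\Lambda-O(h)$ at every centre, except possibly those within $2\varrho$ of a vertex at which $|v|\le\varrho/2$. Furthermore,

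$$\|z_h\|^2\le\big(2c^{-1/3}\mathrm{Per}_1(S)+o(1)\big)\Lambda .$$

**Step 2: the vertices.** Let $\chi\ge0$ equal $1$ on $\{h/2\le|p|\le2\varrho\}$ and vanish off $\{h/4\le|p|\le3\varrho\}$, with $|\nabla^i\chi|\lesssim|p|^{-i}$. Let $\eta\ge0$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put

$$w=\sum_{h\le2^{-j}\le\varrho}w_j,\qquad w_j=\chi\,v\,\eta(2^jv).$$

The constants below do not depend on $\varrho$, once $h$ is small.

We have $\pm w\ge0$ on $\Omega$, and $\pm w\gtrsim h\Lambda$ at the exceptional centres. Indeed, if $|v|\le\sqrt h$, at least $\Lambda/2$ of the terms equal $v$, and $|v|\gtrsim h$. If $\sqrt h<|v|\le\varrho/2$, a single term suffices.

The support of $w_j$ has area $\lesssim\varrho2^{-j}$. On it, $|\nabla w_j|\lesssim1$ and $|\nabla^2w_j|\lesssim2^j+|p|^{-1}$. Hence

$$\|w_j\|_{H^1}^2\lesssim\varrho2^{-j},\qquad\|w_j\|_{H^2}^2\lesssim\varrho2^j+\Lambda .$$

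We have $\sum_j(2^j\langle\xi\rangle^2+2^{-j}\langle\xi\rangle^4)^{-1}\lesssim\langle\xi\rangle^{-3}$. Cauchy–Schwarz in Fourier space and (K2) then give

$$\|w\|^2\lesssim\sum_j\big(2^j\|w_j\|_{H^1}^2+2^{-j}\|w_j\|_{H^2}^2\big)\lesssim\varrho\Lambda .$$

**Step 3: conclusion.** Add to $z_h/(c^{1/3}h\Lambda)$ a fixed large multiple of $w/(h\Lambda)$ for each vertex. The resulting function $x$ has margin at least $1-O(1/\Lambda)$ at every centre, and

$$h\sqrt\Lambda\,\|x\|\le\sqrt{2\,\mathrm{Per}_1(S)/c}+O(\sqrt\varrho)+o(1).$$

Rescale $x$ to have margin $1$, let $h\to0$, and then let $\varrho\to0$. Together with (i), this proves (ii). ∎

## F Proofs for SIMP without a greyness penalty

### F.1 Proof of Proposition 3.2

**Case (a).** The Hashin–Shtrikman upper bounds for mixtures of $A$ and $E_0A$ are attained simultaneously by an isotropic composite [24]. At volume fraction $\theta$ of $A$, both of its moduli are at least $E_0+(1-E_0)R(\theta)$ times those of $A$, where

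$$R(\theta)=\frac\theta{1+(k_0-1)(1-\theta)},\qquad R^{-1}(r)=\frac{k_0r}{1+(k_0-1)r}.$$

A field of such composites is a homogenisation limit of shapes [25]. Compliance decreases when material is added. So the modulus $E_0+(1-E_0)R(\theta)$ has compliance at least $C_*$ whenever $\int\theta\le V_0$.

Let $\phi(y)=1+(k_0-1)y^k-k_0y^{k-1}$. Then $\phi(1)=0$ and $\phi'\le-(k-k_0)y^{k-2}$. Since $k>k_0\ge3$, we get

$$y-R^{-1}(y^k)\ge\frac{y\,\phi(y)}{k_0}\ge c_1\,y(1-y),\qquad c_1=\frac{k-k_0}{k_0(k-1)}.$$

Set $s=c_1G/(k_0|\Omega|)$ and $\theta=R^{-1}((1-s)y^k+s)$. Since $R^{-1}$ is $k_0$-Lipschitz, $\int\theta\le V_0$. Compliance is convex in the modulus, so $C_*\le(1-s)C(y)+sC(1)$. Hence $C(y)-C_*\ge s\,(C_*-C(1))$, which is (3).

**Case (b).** Let $u$ be the displacement of a calibrated shape $S$. Writing the competitor in the definition of $C(y)$ as $u+w$, we obtain

$$C(y)=C(1_S)+\int\Psi\,(1_S-y^k)+\max_{w\in\mathcal U}\Big\{-2\int r:e(w)-\int E(y)\,Ae(w):e(w)\Big\}, \tag{9}$$

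where $r=(E(y)-E(1_S))Ae(u)$. Take $w=0$. Since $(\Psi-\lambda)(1_S-y^k)\ge0$ and $\int y=|S|$,

$$C(y)\ge C(1_S)+\lambda\int(y-y^k). \tag{10}$$

So $S$ is optimal and (3) holds. Equality in (10) requires $u$ to be the displacement of $y$. ∎

### F.2 Proof of Theorem 3.4(i)

The gradient of the loss is Lipschitz on bounded subsets of $\mathcal H$, and $\|x(t)\|^2\le t\,C(y(0))$. So the flow exists for all times.

Let $\Delta(t)=C(y(t))-C_*$, so that $\|\dot x\|^2=-\Delta'$. Assume $K<\infty$, and write $\Delta(t)=\kappa(t)(t\log t)^{-1/3}$. Cauchy–Schwarz and an integration by parts give

$$\|x(t)\|^2\le\int_0^ts^{-2/3}ds\int_0^t s^{2/3}(-\Delta')\,ds=3t^{1/3}\Big(\frac23\int_0^ts^{-1/3}\Delta\,ds-t^{2/3}\Delta(t)\Big).$$

Therefore

$$\|x(t)\|^2\le3t^{2/3}(\log t)^{-1/3}\big(2K-\kappa+o(1)\big).$$

By (3), $G\le\Delta/a\to0$, so

$$G^2|\log G|\le\frac{\kappa^2+o(1)}{3a^2}\,(t\log t)^{-2/3}\log t .$$

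Since $0\le\kappa\le K+o(1)$, multiplying the two bounds yields

$$\Pi\le\frac2{a^2}\,\kappa^2(2K-\kappa)+o(1)\le\frac{2K^3}{a^2}+o(1).$$

Theorem 3.1(i) gives precompactness and the perimeter bound. The limits are optimal by continuity of $C$. They have volume $V_0\in(0,|\Omega|)$, hence positive perimeter, so $K>0$. ∎

### F.3 Proof of Theorem 3.4(ii)

Minimisers exist because $\mathcal H$ embeds compactly in the continuous functions on $\bar\Omega$. Define $\delta$ by $\varepsilon=a\delta^3|\log\delta|$. By (3),

$$C(y)+\varepsilon\|x\|^2-C_*\ge\tfrac32a\delta\,\mathcal F_\delta(x,\bar b). \tag{11}$$

Let $S$ be calibrated at level $\lambda$, and let $y_\delta$ be the density constructed for it in Steps 1 and 2 of Appendix C. We show that (11) is an equality up to $o(\delta)$ for $y_\delta$. There are two terms to estimate in (9).

First, $\Psi$ is continuous and equals $\lambda$ on $\Gamma\cap\Omega$. By (7) and dominated convergence,

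$$\int(\Psi-\lambda)(1_S-y_\delta^k)=o(\delta).$$

Second, by Korn's inequality, the maximum in (9) is at most a constant times the squared norm of the functional $w\mapsto\int r:e(w)$ on $H^1$. Since $u$ is $C^1$ and the modulus jumps across $\Gamma$, continuity of the traction forces $Ae(u)n=0$ there. So $Ae(u)$ is a multiple of $\tau\otimes\tau$ on $\Gamma\cap\Omega$.

By (7), in the coordinates $(q,s)$ the field $r$ converges in $L^2((\Gamma\cap\Omega)\times\mathbb R)$ to a scalar function times $\tau\otimes\tau$. Given $\eta>0$, we can thus find $\phi\in C_c^\infty((\Gamma\cap\Omega)\times\mathbb R)$ such that, for small $\delta$,

$$\big\|r-\phi(q,t/\delta)\,\tau\otimes\tau\big\|_{L^2}\le\eta\sqrt\delta .$$

The divergence of $\phi(q,t/\delta)\,\tau\otimes\tau$ involves no normal derivative of $\phi$. It is therefore bounded, and supported on a set of area $O(\delta)$. Integration by parts and the embedding $H^1\subset L^4$ give

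$$\Big|\int r:e(w)\Big|\le\big(\eta\sqrt\delta+O(\delta^{3/4})\big)\|w\|_{H^1}.$$

Since $\eta$ is arbitrary, the maximum in (9) is $o(\delta)$.

We conclude that

$$\min_x\big(C(y)+\varepsilon\|x\|^2\big)-C_*\le\tfrac32a\delta\,\big(\mathrm{Per}_\Theta(S)+o(1)\big).$$

By (11), the minimisers satisfy $\limsup\mathcal F_\delta\le\mathrm{Per}_\Theta(S)$, and their compliances tend to $C_*$. Applying (8) completes the proof. ∎
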